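\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sharp Lipschitz exponents for \\ dynamical dimension reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dynamical dimension reduction (DDR), introduced by Yoon and Osting, moves data in $\R^d$ toward a $k$-dimensional subspace along an autonomous flow. Its loss is the projection residual plus $\mu$ times the kinetic energy. For a unit time horizon, an elementary identity shows that the loss is at least $\mu/(1+\mu)$ times the residual of principal component analysis (PCA). We study how closely $L$-Lipschitz vector fields can approach this floor. For every distribution on the unit ball, the optimal excess is $O(L^{-4/7})$. In the plane this rate is sharp whenever the distribution has a density bounded below on some ball. Under the same hypothesis in dimension $d\ge3$, the excess is at least $cL^{-2d/(d+1)}$. A branching construction attains this bound up to a logarithmic factor if $k=d-1$, or if the data keep a positive distance from a principal subspace. As a consequence of the upper bounds, near-optimal DDR embeddings approach PCA when the dictionary consists of all polynomials of growing degree, with unrestricted coefficients.
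\end{abstract}

\maketitle

\section{Introduction}
Principal component analysis (PCA) represents a dataset by its projection onto the best fitting subspace. When the data are curved, it is natural to flatten them before projecting. In the \emph{dynamical dimension reduction} (DDR) model of Yoon and Osting \cite{YO}, the flattening is done by an autonomous ordinary differential equation, and the kinetic energy of the trajectories is penalized. They prove that a minimizer exists for a fixed dictionary with bounded coefficients, and that the Lipschitz constant of the vector field controls the stability of the embedding. Since the zero field is allowed, the optimal loss is at most the PCA residual \cite[Remark 3.3]{YO}.

The \emph{goal} of this paper is to find how far that comparison can be improved, whatever the dictionary, with a given Lipschitz constant. The following example shows where the difficulty lies.

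\subsubsection*{Motivating example}
Suppose that a point $(y,z)\in\R^2$ is to be moved toward the horizontal axis in unit time. We pay the square of its final height plus $\mu$ times its kinetic energy. The best path is
\[
h(t)=\big(y,(1-\kappa t)z\big),\qquad \kappa:=\frac1{1+\mu},
\]
and it costs $(1-\kappa)z^2$. The speed $\kappa z$ depends on the \emph{initial} height. Two nearby points on a vertical line should therefore pass through the same place at different speeds, which an autonomous field does not allow.

The horizontal coordinate, however, is idle. Small horizontal motions can record how long a point has been traveling, and the field can read this record to select the right speed. Such a clock costs energy if it is large, and it requires a large Lipschitz constant if it is small. It also misleads the data points that happen to start inside it. Our results quantify this trade-off.

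\subsubsection*{Our framework}
Fix $\mu>0$ and $1\le k<d$. The data are described by a probability measure $\rho$ on the closed unit ball of $\R^d$; empirical measures give the setting of \cite{YO}. A vector field $\Phi\colon\R^d\to\R^d$ is \emph{admissible} if it is locally Lipschitz and the solution of
\[
\dot h_x=\Phi(h_x),\qquad h_x(0)=x,
\]
exists on $[0,1]$ for $\rho$-almost every $x$. For $Q\in\R^{k\times d}$ with orthonormal rows, put $P=I-Q^\ast Q$. The embedding is $\mathcal E(x)=Qh_x(1)$ and the loss is
\begin{equation}\label{eq:J}
J(\Phi,Q)=\int\Big(|Ph_x(1)|^2+\mu\int_0^1|\Phi(h_x(t))|^2\,dt\Big)\,d\rho(x).
\end{equation}
A time horizon $T$ reduces to this case on replacing $(\Phi,\mu)$ by $(T\Phi,\mu/T)$. For $L\ge1$, define
\[
J_0=\min_Q\int|Px|^2\,d\rho,\qquad J_\infty=\frac{\mu}{1+\mu}J_0,\qquad
J_L=\inf\{J(\Phi,Q)\colon \operatorname{Lip}\Phi\le L,\ QQ^\ast=I_k\}.
\]
Thus $J_0$ is the PCA residual, without centering, as in \cite{YO}. We call a matrix $Q$ attaining $J_0$, and also its row space, \emph{principal}.

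\subsubsection*{Overview of results}
Section~\ref{s:back} reviews related work. In Section~\ref{s:main} we show that $J\ge J_\infty$ and state the main theorems. If $\rho$ has a density bounded below on some ball, they give, for $L\ge2$,
\begin{align*}
cL^{-4/7}&\le J_L-J_\infty\le CL^{-4/7} &&\text{if } d=2,\\
cL^{-\frac{2d}{d+1}}&\le J_L-J_\infty\le C\Big(\frac{\log L}{L}\Big)^{\frac{2d}{d+1}} &&\text{if } d\ge3 .
\end{align*}
The last upper bound requires that $k=d-1$ or that the support of $\rho$ avoid a principal subspace. The upper bound $CL^{-4/7}$ holds for all $\rho$, $d$ and $k$. We deduce worst-case rates for finite datasets (Corollary~\ref{c:finite}) and convergence to PCA for full polynomial dictionaries (Corollary~\ref{c:poly}).

The lower bounds are proved in Section~\ref{s:lower}. The planar exponent is different because trajectories separate the plane. The constructions are given in Section~\ref{s:upper}, and Section~\ref{s:disc} discusses what remains open.

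\section{Background and related work}\label{s:back}

\subsection{Kinetic energy and optimal transport}
The penalty in \eqref{eq:J} is the action of Benamou and Brenier \cite{BB}, which was used to regularize neural ODEs in \cite{Finlay}. The value $J_\infty$ is what one gets by allowing time-dependent fields. Its computation is elementary, and it is close in spirit to the link between projection errors and Wasserstein distances in \cite{CR}. Tsimpos et al.\ \cite{TRZM} minimize the Lipschitz constant of a time-dependent transport field by changing its time schedule. Our question concerns the additional cost of removing time from the field.

\subsection{Autonomous flows}
The standard way to avoid the limitations of autonomous flows is to add coordinates \cite{DDT}, one of which can serve as a clock. Without added coordinates, De Nitti and Fern\'andez-Real \cite{DF} construct autonomous fields that transport one continuous positive density with convex support to another. Liu, L\"u and Zuazua \cite{LLZ} prove exact interpolation of finite configurations in dimension at least two, with quantitative bounds for ReLU fields. They also show that an autonomous flow cannot exchange and compress two balls. \'Alvarez-L\'opez, Liverani and Zuazua \cite[Section 2.3]{ALZ} suggest that obstructions to routing might be bypassed in an $L^2$ sense, by giving up small sets to make corridors. Our constructions use corridors of this kind.

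These works concern the endpoints of the flow. To our knowledge, neither they nor \cite{YO} give upper or lower rates for the excess kinetic energy in terms of the Lipschitz constant.

\subsection{Branching patterns}
Refining a pattern through dyadic scales is a familiar way to obtain energy scaling laws \cite{KM}, and it also underlies branched transport \cite{Xia}. Our construction for $d\ge3$ borrows this idea. The tree that it uses is a pruned version of the H-tree from circuit layout \cite{MR}.

\section{Limits of the Dynamical Dimension Reduction Model}\label{s:main}

\subsection{The floor of the loss}
Recall that $\kappa=1/(1+\mu)$. We measure the deviation of a trajectory from the path in the motivating example by
\[
e_x(t)=\Phi(h_x(t))+\kappa Px,\qquad D(x)=\int_0^1|e_x(t)|^2\,dt,
\]
with $D(x)=\infty$ if the trajectory does not exist on $[0,1]$. By the Cauchy--Schwarz inequality,
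\begin{equation}\label{eq:drift}
|h_x(t')-h_x(t)+\kappa(t'-t)Px|\le\sqrt{D(x)\,|t'-t|}.
\end{equation}

\begin{lem}\label{l:floor}
For every admissible $\Phi$ and every $Q$,
\begin{equation}\label{eq:identity}
J(\Phi,Q)=\frac{\mu}{1+\mu}\int|Px|^2\,d\rho+\int\Big(\Big|P\int_0^1e_x\,dt\Big|^2+\mu D(x)\Big)\,d\rho .
\end{equation}
In particular,
\begin{equation}\label{eq:rigid}
J(\Phi,Q)-J_\infty\ \ge\ \frac{\mu}{1+\mu}\Big(\int|Px|^2\,d\rho-J_0\Big)+\mu\int|\mathcal E(x)-Qx|^2\,d\rho\ \ge\ 0 .
\end{equation}
\end{lem}
\begin{proof}
Write $\bar e=\int_0^1e_x\,dt$. Then $Ph_x(1)=(1-\kappa)Px+P\bar e$ and $\dot h_x=-\kappa Px+e_x$. Expand both squares in \eqref{eq:J}. The cross terms cancel because $1-\kappa=\mu\kappa$, and $(1-\kappa)^2+\mu\kappa^2=1-\kappa$. For \eqref{eq:rigid}, note that $|\mathcal E(x)-Qx|^2=|Q\bar e|^2\le D(x)$.
\end{proof}

\subsection{Rates of approach}

\begin{thm}\label{t:lower}
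Suppose that $\rho\ge c_0\,dx$ on a ball $K$, where $c_0>0$. There is $c>0$, depending only on $d$, $\mu$, $c_0$ and the radius of $K$, with the following property. If $L\ge1$ and $\Phi$ is admissible and $L$-Lipschitz on $K$, then for every $Q$,
\[
J(\Phi,Q)-J_\infty\ge
\begin{cases}
cL^{-4/7},& d=2,\\
cL^{-2d/(d+1)},& d\ge3.
\end{cases}
\]
\end{thm}

In \cite{YO}, the field is $\Phi=\beta\Xi$, where $\|\beta\|_2\le b$ and the dictionary $\Xi$ has $d_n$ entries. If these are $\mathcal L$-Lipschitz on $K$, the theorem applies with $L=\max\{1,b\sqrt{d_n}\mathcal L\}$.

\begin{thm}\label{t:upper}
Let $\rho$ be any probability measure on the unit ball, and let $L\ge2$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $J_L-J_\infty\le C(\mu)\,L^{-4/7}$.
\item If $k\ge2$, then $J_L-J_\infty\le C(\mu,k)\,(L^{-1}\log L)^{2(k+1)/(k+2)}$.
\item If $d\ge3$ and the support of $\rho$ has distance $r_\ast>0$ from a principal subspace, then
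\[
J_L-J_\infty\le C(\mu,d,r_\ast)\,(L^{-1}\log L)^{2d/(d+1)}.
\]
\end{enumerate}
\end{thm}

Part (a) matches Theorem~\ref{t:lower} for $d=2$. Part (b) matches it, up to the logarithm, for $k=d-1\ge2$. Part (c) shows that its exponent cannot be improved for any pair $(d,k)$ with $d\ge3$. Indeed, both sets of hypotheses hold for the uniform measure on small equal balls around the vertices of a centered rectangular box with distinct side lengths.

\subsection{Finite datasets and polynomial dictionaries}

\begin{cor}\label{c:finite}
Let $L\ge2$. The supremum of $J_L-J_\infty$ over all finite datasets in the unit ball lies between $cL^{-4/7}$ and $CL^{-4/7}$ if $d=2$. It lies between $cL^{-2d/(d+1)}$ and $C(L^{-1}\log L)^{2d/(d+1)}$ if $k=d-1\ge2$.
\end{cor}
\begin{proof}
The upper bounds are in Theorem~\ref{t:upper}. If $\operatorname{Lip}\Phi\le L$, Gronwall's inequality shows that the square root of the integrand in \eqref{eq:J} is Lipschitz in $x$, with constant $e^L\sqrt{1+\mu L^2}$. Hence, for fixed $L$, the number $\sqrt{J_L}$ is a Lipschitz function of $\rho$ in the 2-Wasserstein distance. So is $\sqrt{J_0}$. Apply Theorem~\ref{t:lower} to the uniform measure on the ball, and approximate it by empirical measures.
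\end{proof}

\begin{cor}\label{c:poly}
Let $\rho$ be any probability measure on the unit ball. Suppose that $(\Phi_n,Q_n)$ minimizes $J$, up to an error tending to zero, over all $Q$ and all admissible polynomial fields of total degree at most $n$. Then $J(\Phi_n,Q_n)\to J_\infty$, the embeddings satisfy $\int|\mathcal E_n(x)-Q_nx|^2\,d\rho\to0$, and every limit point of $(Q_n)$ is principal.
\end{cor}
\begin{proof}
Fix a Lipschitz field $\Phi$. Its trajectories from the unit ball stay in some ball $B(0,R)$ up to time one. Approximate $\Phi$ uniformly on $B(0,R+1)$ by polynomial fields. By Gronwall's inequality these are eventually admissible, and their losses converge to that of $\Phi$. Thus $\limsup J(\Phi_n,Q_n)\le J_L$ for every $L$. Now use Theorem~\ref{t:upper}(a) and \eqref{eq:rigid}.
\end{proof}

\section{Lower bounds}\label{s:lower}
In this section we prove Theorem~\ref{t:lower}. Constants may depend on the quantities listed there. Let $g>0$ be any number with $\int_KD\,dx\le g$. By \eqref{eq:identity}, it suffices to prove the stated lower bounds for $g$. We may assume that $g$ is smaller than any given constant.

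Let $4b\le1$ be the radius of $K$. Moving the center of $K$ by $2b$ in a suitable direction in the range of $P$ gives a point $x_\ast$ with
\[
B(x_\ast,2b)\subset K,\qquad |Px_\ast|\ge2b .
\]

\subsection{A bound in every dimension}
Trajectories that have traveled for some time impose velocities that are wrong for points starting nearby. We count the places where this happens.

\begin{proof}[Proof that $g\ge cL^{-2d/(d+1)}$]
We may assume that $g\le1/L$. Put $t_0=b/8$, $a=\kappa^2t_0b/6$ and $r=a/(16L)$. Let $p_1,\dots,p_N$ be a maximal $r$-separated subset of
\[
A=\{p\in B(x_\ast,b/2)\colon |\Phi(p)|\le2,\ |\Phi(p)+\kappa Pp|\ge a\}.
\]
On $B(p_i,4r)$ we have $|\Phi-\Phi(p_i)|\le a/4$ and $|\Phi|\le3$. A trajectory starting at $x\in B(p_i,r/2)$ therefore stays in $B(p_i,4r)$ for time $r$, and during this time $|e_x|\ge a/2$. The balls $B(p_i,r/2)$ are disjoint, so
\begin{equation}\label{eq:count}
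g\ge cNL^{-d-1}.
\end{equation}

Call $x\in B(x_\ast,b/4)$ \emph{good} if $D(x)\le 2g/|B(x_\ast,b/4)|$. Good points fill at least half of this ball. For good $x$ and $t\in[t_0/2,t_0]$, \eqref{eq:drift} gives $h_x(t)\in B(x_\ast,b/2)$ and
\[
|\Phi(h_x(t))+\kappa Ph_x(t)|=|e_x(t)+\kappa P(h_x(t)-x)|\ge3a-|e_x(t)|-\sqrt{D(x)} .
\]
For small $g$ we have $\sqrt{D(x)}\le a$, and $|e_x(t)|\le a$ outside a set of times of measure $t_0/4$. So $h_x$ spends time at least $t_0/4$ in $A$ before time $t_0$.

If $h_x(t)$ and $h_x(t')$ lie in the same ball $B(p_i,r)$, then $\kappa b|t-t'|\le2r+\sqrt{D(x)|t-t'|}$. Hence $|t-t'|\le C(r+g)\le C/L$. Each good trajectory thus visits at least $cL$ of these balls before time $t_0$.

On the other hand, a good point whose trajectory visits $B(p_i,r)$ before time $t_0$ lies within $C(r+\sqrt g)$ of the segment $\{(I-\kappa tP)^{-1}p_i\colon0\le t\le t_0\}$. Integrating the number of visited balls over the good points gives
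\[
cL\le N\,(L^{-1}+\sqrt g)^{d-1}.
\]
With \eqref{eq:count}, this yields $g\,(L^{-1}+\sqrt g)^{d-1}\ge cL^{-d}$. Therefore $g\ge c/L$ or $g^{(d+1)/2}\ge cL^{-d}$, and either inequality suffices.
\end{proof}

\subsection{Gaps between planar trajectories}
Now let $d=2$. The plan is as follows. Two trajectories with different speeds enclose a region whose area is bounded below. If the points in this region had small $D$, they would produce new trajectories that divide it into further such regions. This cannot continue forever.

Choose orthonormal coordinates $x=(y,z)$ with $Px=(0,z)$ and $x_\ast=(y_\ast,z_\ast)$, where $z_\ast\ge2b$. The square $\Omega=x_\ast+[-b,b]^2$ lies in $K$, and $b\le z\le1$ on it. Call $\alpha(x)=z-z_\ast$ the \emph{altitude} of $x$, and put
\[
v=\kappa b,\qquad H=v/4,\qquad \nu=v^2/128 .
\]
For $x\in\Omega$, \eqref{eq:drift} shows that the horizontal displacement at time $t$ is at most $\sqrt{D(x)t}$, and that
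\begin{equation}\label{eq:alt}
\alpha(h_x(t))\le\alpha(x)-vt+\sqrt{D(x)t}\le\alpha(x)+\frac{D(x)}{4v}.
\end{equation}
If $0<\alpha(x)\le H$ and $D(x)\le\nu$, the trajectory therefore reaches altitude zero before time one. We stop it at the first such time. We call the resulting arc the \emph{path} of $x$, and its endpoint the \emph{landing point}. The path is a simple arc, since a trajectory that revisits a point is periodic.

For $0<H'\le\alpha(x)$, the part of the path after its last visit to altitude $H'$ is a \emph{crosscut} of the strip $\{0<\alpha<H'\}$. It is the backward orbit of the landing point, stopped at altitude $H'$. By uniqueness of solutions, two crosscuts of a strip coincide if they have the same landing point, and are disjoint otherwise. By the Jordan curve theorem, each crosscut divides the strip into a left and a right part, and disjoint crosscuts are ordered as their landing points are.

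Let $\tau=C_\ast\sqrt g$, where the large constant $C_\ast$ will be fixed in Lemma~\ref{l:seed}. Define
\[
\Delta_0=\tau,\quad H_0=\frac H2,\qquad
\Delta_j=\frac H{300}\Big(\frac{19}{20}\Big)^{j-1},\quad H_j=H_{j-1}-6\Delta_j\quad(j\ge1).
\]
Then $H_j>H/10$ for all $j$, and we may assume that $\tau\le\Delta_1$. A \emph{$j$-gap} is a pair of points $x,x'$ on different orbits, with paths contained in $\Omega$, such that
\[
\alpha(x),\alpha(x')\in[H_j,H],\qquad|\alpha(x)-\alpha(x')|\ge\Delta_j,\qquad D(x),D(x')\le\nu\Delta_j^2\Delta_{j+1}.
\]
Its \emph{base} is the open interval between the two landing points. Its \emph{region} $R\subset\Omega$ is the open part of the strip $\{0<\alpha<H_j\}$ between the two crosscuts. Two $j$-gaps with disjoint bases have disjoint regions.

\begin{lem}\label{l:split}
The region $R$ of a $j$-gap has area at least $\kappa\Delta_j\Delta_{j+1}/(4L)$. If
\begin{equation}\label{eq:cheap}
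\int_RD\,dx<c_\ast\frac{\Delta_j\Delta_{j+1}^4}{L},\qquad c_\ast:=\frac{19\kappa\nu}{80},
\end{equation}
then its base contains the disjoint bases of two $(j+1)$-gaps.
\end{lem}
\begin{proof}
Let $x,x'$ be the gap and put $\lambda=\kappa\Delta_j/4$. The altitudes that $h_x$ visits at times when $|e_x|>\lambda$ form a set of measure at most
\[
\int_{\{|e_x|>\lambda\}}(1+|e_x|)\,dt\le\frac{2D(x)}{\lambda^2}\le\frac{\Delta_{j+1}}4 .
\]
The same holds for $x'$. At any other altitude in $(0,H_j)$, choose a closest pair of points $p,p'$ of that altitude, one on each crosscut. The open segment between them meets neither crosscut and has an endpoint on each, so it lies in $R$. Moreover,
\[
L|p-p'|\ge|\Phi(p)-\Phi(p')|\ge\kappa\Delta_j-2\lambda=\kappa\Delta_j/2 .
\]
By Fubini's theorem, each of the sets
\[
R_n=R\cap\{H_j-2n\Delta_{j+1}<\alpha<H_j-(2n-1)\Delta_{j+1}\},\qquad n=1,2,3,
\]
has area at least $\kappa\Delta_j\Delta_{j+1}/(4L)$.

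Assume \eqref{eq:cheap}. Then $D\le\nu\Delta_{j+1}^2\Delta_{j+2}$ on a subset of positive area of each $R_n$. Orbits have zero area, so we can choose one such point in each $R_n$, on three different orbits. Their altitudes are at least $H_{j+1}$ and differ pairwise by at least $\Delta_{j+1}$. By \eqref{eq:alt}, their paths stay below altitude $H_j$. If such a path met one of the two crosscuts, backward uniqueness would put its initial point on that crosscut. Hence the three paths stay in $R$ until they land, and they land in the base. Order them by landing point. The two consecutive pairs are the required gaps.
\end{proof}

\begin{lem}\label{l:iterate}
If there are $N_0$ $0$-gaps with disjoint bases, then $g\ge cN_0\tau/L$.
\end{lem}
\begin{proof}
Given $N_j$ $j$-gaps with disjoint bases, put $W_j=N_j\Delta_j\Delta_{j+1}^4$, and suppose that $c_\ast W_j\ge4gL$. The regions are disjoint subsets of $K$, so at most $N_j/4$ of them violate \eqref{eq:cheap}. Lemma~\ref{l:split} then gives $N_{j+1}\ge\frac32N_j$ $(j+1)$-gaps with disjoint bases, and
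\[
W_{j+1}\ge\frac32\Big(\frac{19}{20}\Big)^5W_j\ge\frac{11}{10}W_j .
\]
Thus $c_\ast W_0\ge4gL$ would imply $W_j\to\infty$. But the area bound in Lemma~\ref{l:split} gives $W_j\le N_j\Delta_j\Delta_{j+1}\le4L|\Omega|/\kappa$ for all $j$. Hence $4gL>c_\ast W_0=c_\ast\Delta_1^4N_0\tau$.
\end{proof}

\subsection{Counting the initial gaps}

\begin{lem}\label{l:seed}
If $C_\ast$ is large enough and $g$ is small enough, there are at least $c\tau^{-5/2}$ $0$-gaps with disjoint bases.
\end{lem}
\begin{proof}
Put $w=\tau^{3/2}$ and consider the staggered rectangles
\[
Z_{ij}=\{2iw<y-y_\ast<(2i+1)w,\ \ 2j\tau<\alpha-H_0<(2j+1)\tau\},
\]
where $0\le i\le b/(8w)$, $0\le j\le H/(8\tau)$, and $i+j$ is even. Their number $n$ is comparable to $(w\tau)^{-1}$. Discard a rectangle if $D>\nu\Delta_1\tau^2$ almost everywhere on it. The number discarded is at most
\[
\frac{g}{\nu\Delta_1\tau^2\,w\tau}=\frac1{\nu\Delta_1C_\ast^2\,w\tau}\le\frac n{10}
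\]
if $C_\ast$ is large. In each remaining rectangle choose $x_{ij}$ with $D(x_{ij})\le\nu\Delta_1\tau^2$, all on different orbits. Their paths lie in $\Omega$, and any two of these points from different rows form a $0$-gap.

Suppose that $x_{ij}$, $x_{i'j}$ and $x=x_{i+1,j+1}$ have been chosen, where $i'>i$. We claim that $x$ lands between the other two. Whenever $\alpha(h_x(t))\ge\alpha(x)-3\tau$, \eqref{eq:alt} gives $vt\le4\tau$. At such times the horizontal displacement of $h_x$ is at most $(4\nu\Delta_1\tau^3/v)^{1/2}<w$. So the path of $x$ misses the horizontal ray going left from $x_{ij}$ and the one going right from $x_{i'j}$. These two points therefore lie on opposite sides of the crosscut of $x$ in the strip $\{0<\alpha<\alpha(x)\}$. By \eqref{eq:alt}, their paths stay below altitude $\alpha(x)$. They cannot meet the crosscut, and the claim follows.

Order all chosen points by landing point. By the claim, $x_{ij}$ and $x_{i'j}$ with $i<i'$ can be consecutive only if $j$ is the top row or $Z_{i+1,j+1}$ was discarded. Each point belongs to at most two consecutive pairs. Thus at most $n/5+C/w$ consecutive pairs come from a single row. At least $9n/10-1-n/5-C/w\ge n/2$ pairs remain, and these are $0$-gaps with disjoint bases.
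\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower} for $d=2$]
Lemmas~\ref{l:iterate} and~\ref{l:seed} give $gL\ge c\tau^{-3/2}=c'g^{-3/4}$. Hence $g\ge c''L^{-4/7}$.
\end{proof}

\section{Construction of nearly optimal flows}\label{s:upper}
In this section we prove Theorem~\ref{t:upper}. Fix a principal $Q$. By \eqref{eq:identity},
\[
J(\Phi,Q)-J_\infty\le(1+\mu)\int D\,d\rho .
\]
We construct a random field and bound $\E D(x)$ uniformly for $x$ in the support of $\rho$. Some realization then satisfies the same bound for $\int D\,d\rho$. It suffices to treat large $L$, because the zero field has loss at most one. It also suffices to obtain Lipschitz constant $CL$ in place of $L$.

\subsection{A clock in one coordinate}

\begin{proof}[Proof of Theorem~\ref{t:upper}\textup{(a)}]
Put $\varepsilon=L^{-3/7}$ and $V=L^{-1/7}$, and define $\varepsilon$-periodic functions
\[
f(y)=\min\big\{V,\ L^{-1}+L\dist(y,[0,L^{-1}]+\varepsilon\Z)\big\},\qquad
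s(y)=\big(1-L\dist(y,L^{-1}+\varepsilon\Z)\big)_+ .
\]
Let $q$ be a row of $Q$. Write $y=q\cdot x+\zeta$, where $\zeta$ is uniform on $[0,\varepsilon]$, and set
\[
\Phi(x)=f(y)\,q-\frac{\kappa}{1-\kappa s(y)}\,\pi(Px),
\]
where $\pi$ is the nearest-point projection onto the unit ball. This field is $C(\mu)L$-Lipschitz. It is bounded by $C(\mu)$, so $D(x)\le C(\mu)$ on the unit ball.

Except with probability $2/(L\varepsilon)=2L^{-4/7}$, the initial value of $y$ lies in $[2/L,\varepsilon]$ modulo $\varepsilon$. It then reaches the next multiple of $\varepsilon$ at a time
\[
t_0\le\frac\varepsilon V+2\int_0^\varepsilon\frac{du}{L^{-1}+Lu}\le CL^{-2/7}.
\]
After that it moves at speed $1/L$ for one unit of time. Hence $s(y(t))=(t-t_0)_+$ on $[0,1]$, and $\int_0^1\dot y^2\,dt\le V\varepsilon+L^{-2}\le2L^{-4/7}$. Moreover,
\[
Ph_x(t)=\exp\Big(-\int_0^t\frac{\kappa\,dt'}{1-\kappa s(y(t'))}\Big)Px .
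\]
With $t'$ in place of $s(y(t'))$, the right side would be $(1-\kappa t)Px$. Differentiating and comparing gives $|P\dot h_x+\kappa Px|\le C(\mu)t_0$. Altogether, $\E D(x)\le C(\mu)L^{-4/7}$.
\end{proof}

\subsection{A clock in several coordinates}
For the remaining bounds, the distance to the subspace will play the role of an auxiliary time $\theta$. Data points start at different values of $\theta$, and each needs to know how much $\theta$ has increased since it started. The next proposition stores this information in $m$ coordinates.

\begin{prop}\label{p:clock}
Let $m\ge2$, let $M$ be a sufficiently large power of two, and put
\[
\varepsilon=M^{-m-1},\qquad\delta=\varepsilon/M,\qquad\Lambda=\log(1/\delta).
\]
There are functions $G(\eta,\theta)\in\R^m$ and $s(\eta,\theta)\in[0,2]$ on $[0,1]^m\times[0,2]$, vanishing for $\eta\in\partial[0,1]^m$, with the following properties. The constants depend only on $m$.
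\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $|G|\le C/\varepsilon$. The field $G$ is $C\Lambda/\delta$-Lipschitz in $\eta$ and $C/(\varepsilon\delta)$-Lipschitz in $\theta$. The function $s$ is $CM$-Lipschitz in $\eta$ and $C/\delta$-Lipschitz in $\theta$.
\item Let $(\eta_0,\theta_0)$ be uniform on $[0,1]^m\times[0,2]$, and let $\eta'(\theta)=G(\eta(\theta),\theta)$ with $\eta(\theta_0)=\eta_0$. There are random quantities $E_1,E_2(\theta)\ge0$ such that
\begin{gather}
|s(\eta(\theta),\theta)-(\theta-\theta_0)|\le E_1+E_2(\theta)\qquad(\theta_0\le\theta\le2),\label{eq:error}\\
\E\Big[\varepsilon^2\int_{\theta_0}^2|\eta'|^2\,d\theta+E_1^2+\int_{\theta_0}^2E_2\,d\theta\Big]\le C\varepsilon^2.\label{eq:cost}
\end{gather}
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{t:upper}\textup{(b)} and \textup{(c)}, given Proposition~\ref{p:clock}]
Write $z=Px$, $r=|z|$ and $y=Qx+\zeta$, where $\zeta$ is uniform on $[0,\varepsilon]^k$. For (b), take $m=k$ and $\xi=y$. We work on $\{r\le1\}$, and the direction $z/r$ stays constant.

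For (c), we may assume that $d-k\ge2$, since otherwise (b) applies. Take $m=d-1$ and work on $\{e^{-1/\mu}r_\ast\le r\le1\}$. Divide the unit sphere in the range of $P$ into the radial projections of the faces of a uniformly rotated cube. Parametrize each piece by rescaled face coordinates $\omega\in[0,1]^{d-k-1}$, and put $\xi=(y,\omega)$.

In both cases, extend $G$ and $s$ periodically in $\eta$, and let $\theta_\ast$ be uniform on $[1,2]$. All random choices are independent. With $\eta=\xi/\varepsilon$ and $\theta=\theta_\ast-r$, define an autonomous field by
\begin{equation}\label{eq:field}
\dot r=-v,\qquad\dot\xi=\varepsilon v\,G(\eta,\theta),\qquad v=\kappa\min\Big\{r+s(\eta,\theta),\ \frac r{1-\kappa}\Big\}.
\end{equation}
Note that $\kappa r\le v\le r/\mu$. By (i), the functions $v$ and $\varepsilon G$ are bounded and $C\Lambda/\delta$-Lipschitz in $(\xi,r)$. In case (b) we have $\dot z=-vz/r$, and $v\le r/\mu$ shows that the field is $C\Lambda/\delta$-Lipschitz in $x$, including at $r=0$. In case (c), the coordinate changes have bounded derivatives. The field equals $-\kappa z$ on the interfaces between pieces, because $1/\varepsilon$ is an integer. So the same Lipschitz bound holds. In both cases we extend the field to $\R^d$ by Kirszbraun's theorem, which preserves the Lipschitz constant.

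Fix a data point $x$ with $r_0=|Px|>0$; if $r_0=0$, then $D(x)=0$. For $t\in[0,1]$ we have $e^{-1/\mu}r_0\le r\le r_0$, so $v$ is comparable to $r_0$. By \eqref{eq:field}, $d\theta=v\,dt$ and $d\eta/d\theta=G$, and $\theta-\theta_0=r_0-r$. Put
\[
\mathcal F=\min\{r_0,\ |s-(r_0-r)|\},\qquad\text{so that}\qquad \mathcal F^2\le2E_1^2+2r_0E_2 .
\]
The definition of $v$ gives $(v-\kappa r_0)_+\le C\mathcal F$ and
\[
(\kappa r_0-v)_+\le \mathcal F+\frac1\mu\big((1-\kappa)r_0-r\big)_+\le \mathcal F+\frac1\mu\int_0^1(v-\kappa r_0)_+\,dt .
\]
Also $|e_x|\le|v-\kappa r_0|+C|\dot\xi|+C|\xi(t)-\xi(0)|$. Therefore
\[
D(x)\le C\int_0^1\big(|\dot\xi|^2+\mathcal F^2\big)\,dt\le C\Big(\varepsilon^2\int_{\theta_0}^2|\eta'|^2\,d\theta+E_1^2+\int_{\theta_0}^2E_2\,d\theta\Big).
\]
For fixed $x$, the random choices give $(\eta_0\bmod1,\theta_0)$ a density bounded by a constant. Thus $\E D(x)\le C\varepsilon^2=C\delta^{2(m+1)/(m+2)}$ by \eqref{eq:cost}. Finally, choose $M$ so that $\delta$ is comparable to $L^{-1}\log L$.
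\end{proof}

The rest of this section proves Proposition~\ref{p:clock}. We call a solution $\eta(\cdot)$ a \emph{particle}, born at time $\theta_0$. New particles are collected at the leaves of a tree. They then travel toward the root in tight groups, and position within a group encodes age. The groups occupy little volume, and particles born near them are quickly moved away.

From now on $c$ and $C$ depend only on $m$, and $\asymp$ denotes equality up to such constants. The numbered constants are fixed in order of appearance, and $M$ is large compared with all of them.

\subsection{The tree}
Starting from $[0,1]^m$, bisect boxes repeatedly, cycling through the coordinate directions. A closed box $B$ of generation $j$ has \emph{size} $\ell(B)=2^{-j/m}$. Its volume is $\ell(B)^m$, and its sides lie between $\ell(B)/2$ and $2\ell(B)$. Let $p_B$ be its center. If $j\ge1$, let its \emph{edge} $I_B$ be the segment from $p_B$ to the center of its parent. We stop bisecting $B$, and call it a \emph{leaf}, if
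\[
\ell(B)=\varepsilon,\qquad\text{or}\qquad B\text{ meets an edge }I_A\text{ with }\ell(A)=M\ell(B).
\]
Let $\mathcal T$ be the union of the edges. Centers of boxes that are not leaves are called \emph{junctions}. Cut each leaf $B$ into $2^m$ congruent \emph{cells} with common corner $p_B$, and let $\Sigma$ be the union of all cell boundaries.

Apart from its endpoint at the parent's center, $I_B$ lies in the interior of $B$. Since $m\ge2$, it lies in the hyperplane along which $B$ is, or would be, bisected. Hence edges meet only at common endpoints, where they are perpendicular or opposite. The only edge that meets the interior of a leaf $B$ is $I_B$. The part inside $B$ of the line through $I_B$ lies in $\Sigma$, so in particular $\mathcal T\subset\Sigma$.

\begin{lem}\label{l:tree}
Let $A$ and $B$ be boxes of positive generation.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\ell(B)<\ell(A)/M$, then $\dist(B,I_A)\ge\ell(A)/(4M)$.
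\item If $\ell(B)\le\ell(A)$ and $I_A,I_B$ have no common endpoint, then
\[
\dist(I_A,I_B)\ge\tfrac14\max\{\ell(B),\ell(A)/M\}.
\]
Also, $\dist(I_A,\partial[0,1]^m)\ge\ell(A)/4$.
\item Leaves have sizes in $[\varepsilon,1/M]$. For each $\ell>\varepsilon$, the leaves of size $\ell$ have total volume at most $CM^{1-m}$.
\end{enumerate}
\end{lem}
\begin{proof}
The corners and centers of all boxes of size at least $\ell$ lie on a cubic lattice of mesh at least $\ell/4$. Disjoint axis-parallel boxes or segments with corners on this lattice are at least one mesh apart. In (a), the ancestor of $B$ of size $\ell(A)/M$ is not a leaf, so it is disjoint from $I_A$. This proves (a), and (b) follows from (a) and the same lattice observation. For (c), there are at most $(M\ell)^{-m}$ boxes of size $M\ell$. The edge of each meets at most $CM$ boxes of size $\ell$.
\end{proof}

Next we choose curves that lead to the center of a leaf $B$ and keep away from $\Sigma$. Identify a cell of $B$ with $[0,1]^m$ by scaling and reflecting coordinates, so that $p_B$ corresponds to $0$. Let $\bar x$ be the mean of the coordinates of $x$, and let $\mathbf 1=(1,\dots,1)$. The integral curves of the linear field $-x+\frac12\bar x\mathbf 1$ are
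\[
x(\sigma)=\sigma^2x+\sigma(1-\sigma)\bar x\mathbf 1,
\]
with $\sigma$ decreasing from $1$ to $0$. We have $|x'(\sigma)|\le C\bar x$ and
\[
\dist(x(\sigma),\partial[0,1]^m)\ge\sigma^2\dist(x,\partial[0,1]^m)+\sigma(1-\sigma)\bar x .
\]
Return to the original coordinates. Consider a curve that starts at distance $d_0$ from $\Sigma$, and a point $\eta$ on it with arc length $l$ behind it and $l'$ ahead. Treating $\sigma\ge1/2$ and $\sigma\le1/2$ separately gives
\begin{equation}\label{eq:curve}
\dist(\eta,\Sigma)\ge c_1\min\{d_0+l,\ l'\},\qquad l+l'\le C\ell(B),
\end{equation}
for some $c_1\in(0,1]$. Let $n(\eta)$ be the unit tangent field of these curves, directed toward $p_B$. Inside each cell, $|\nabla n|\le C/|\eta-p_B|$.

\subsection{The timetable and the function \texorpdfstring{$s$}{s}}
Define $u\colon\mathcal T\to[0,1]$ to be affine on edges, with $u=0$ at leaf centers and $u(p_A)=\ell(A)$ at junctions. It increases toward the root with slope $\asymp1$. For $0\le b\le\theta\le2$, put
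\[
F(b,\theta)=\sum_{\sigma\in2^{\Z}}\min\big\{\sigma,\ (\theta-\sigma\lceil b/\sigma\rceil-\sigma)_+\big\},\qquad
U(b,\theta)=c_2\Big(\frac{\theta-b}M+F(b,\theta)\Big).
\]
A term of the sum vanishes if $\theta-b\le\sigma$, and it equals $\sigma$ if $\theta-b\ge3\sigma$. Hence $(\theta-b)/3\le F\le2(\theta-b)$. Also, $F$ is nonincreasing in $b$, and it is nondecreasing and $2$-Lipschitz in $\theta$. Choose $c_2\le1/7$ so that $3c_2$ is at most the smallest slope of $u$.

Fix $\theta$ and $\gamma>0$, and let $\theta-b$ range over $[\gamma,2\gamma]$. At most three terms of $F$ are then not constant, and each takes a bounded number of values. Thus
\begin{equation}\label{eq:bunch}
\{U(b,\theta)\colon \gamma\le\theta-b\le2\gamma\}\ \text{ is covered by $C$ intervals of length }\gamma/M .
\end{equation}

Divide time into \emph{steps} $[i\delta,(i+1)\delta]$. For each leaf $B$ and each \emph{departure time} $b\in C_1\varepsilon\Z\cap[0,2]$, where $C_1$ is a large integer, introduce a marker called a \emph{cohort}. At time $i\delta\ge b$ its \emph{age} is $i\delta-b$. Its \emph{site} $a$ is the last point of $\delta\Z^m$ on the path from $p_B$ to the root with $u(a)\le U(b,i\delta)$. All centers lie in $\delta\Z^m$. In each step a cohort stays put or \emph{hops} a distance $\delta$ along an edge. If $a\in I_A$, then
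\begin{equation}\label{eq:age}
u(a)\le i\delta-b\le C(u(a)+\delta)\le C\ell(A).
\end{equation}

If $C_1$ is large, then simultaneous sites $a,a'$ of cohorts with departure times $b\ne b'$ satisfy
\begin{equation}\label{eq:sep}
|a-a'|\ge c\,|b-b'|/M\ge10\delta .
\end{equation}
Indeed, if their edges share an endpoint, then $C|a-a'|\ge|u(a)-u(a')|\ge c_2|b-b'|/M-C\delta$, and $|b-b'|/M\ge C_1\delta$. Otherwise, use Lemma~\ref{l:tree}(b) and \eqref{eq:age}, noting that one of the ages is at least $|b-b'|$. Cohorts with the same departure time reach a common junction in the same step, and they coincide afterward.

At the times $i\delta$, define
\[
s(\eta,i\delta)=\max\big(i\delta-b-C_2M|\eta-a|\big)_+ ,
\]
where the maximum is over the cohorts with $b\le i\delta$ and $a$ denotes the site. Interpolate linearly in time. Then $s$ has the bounds in Proposition~\ref{p:clock}(i). By \eqref{eq:sep} and \eqref{eq:age}, we can choose $C_2\ge1$ so that two properties hold. First, $s(a,i\delta)$ equals the age of any cohort at $a$. Second, the open ball on which the term of a cohort on $I_A$ is positive has radius at most $\ell(A)/(8M)$. We call it the \emph{ball of the cohort}. By Lemma~\ref{l:tree}(b), $s$ vanishes on $\partial[0,1]^m$.

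Let $C_3\ge3$ be a large constant. A leaf $B$ is \emph{fast} in a step if $\ell(B)=\varepsilon$, or if at one end of the step it meets the ball of a cohort older than $C_3\ell(B)$. Otherwise it is \emph{slow}.

\begin{lem}\label{l:s}
Let $B$ be a leaf of size $\ell$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item At all times, $s\le CM\ell$ on $B$ and $s\le C\delta$ at $p_B$.
\item During a step in which $B$ is slow, $s\le C_3\ell$ on $B$. Moreover, $s\le C\delta$ at each $\eta\in B$ with
\begin{equation}\label{eq:clear}
\dist(\eta,\Sigma)\ge\min\{C_3\ell/M,\ c_1|\eta-p_B|\}.
\end{equation}
\item Suppose that $\ell>\varepsilon$, and fix a time interval of length $2\varepsilon$. The leaves of size $\ell$ that are fast in some step meeting this interval have total volume at most $CM^{-m}$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a) and (b), it suffices to consider the ends of a step. Suppose that the ball of a cohort of age $\gamma$ at $a\in I_A$ meets $B$. Lemma~\ref{l:tree}(a) gives $\ell(A)\le M\ell$. So $\gamma\le CM\ell$, and the ball has radius at most $\ell/8$. If it contains $p_B$, then $a$ is interior to $B$, so $a\in I_B$. In that case \eqref{eq:age} gives $\gamma\le C(|a-p_B|+\delta)\le C(\gamma/M+\delta)$, and hence $\gamma\le C\delta$. This proves (a).

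If $B$ is slow, then $\gamma\le C_3\ell$. Suppose that the ball contains a point $\eta$ satisfying \eqref{eq:clear}. Then $\dist(\eta,\Sigma)\le|\eta-a|<\gamma/M\le C_3\ell/M$, so $c_1|\eta-p_B|\le\gamma/M$. Thus $|a-p_B|\le C\gamma/M<\ell/4$, and $\gamma\le C\delta$ follows as before. This proves (b).

For (c), let $B$ be fast because of a cohort at $a\in I_A$. Then $\ell(A)\ge cC_3\ell$ by \eqref{eq:age}. Since $\ell>\varepsilon$, the leaf $B$ meets an edge $I_{A'}$ with $\ell(A')=M\ell$, and $\dist(I_A,I_{A'})\le(1+2\sqrt m)\ell$. For large $C_3$, Lemma~\ref{l:tree}(b) forces these edges to share an endpoint. Hence $\ell(A)\asymp M\ell$.

It follows that $u(a)\asymp M\ell$. This is clear if $A$ is not a leaf. If $A$ is a leaf, then $B$ misses its interior, so $|a-p_A|\ge\ell(A)/4-\ell$, with the same conclusion. The cohort therefore has age $\asymp M\ell$ throughout the time interval. By \eqref{eq:bunch}, the Lipschitz bound on $U$, and $\varepsilon\le\ell$, the possible values of $u(a)$ lie in $C$ intervals of length $\ell$. There are at most $C(M\ell)^{-m}$ possible edges $I_A$. So the leaves in question are covered by $C(M\ell)^{-m}$ balls of radius $C\ell$.
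\end{proof}

\subsection{The field \texorpdfstring{$G$}{G}}
Divide each step into five equal \emph{phases}. In each phase, $G(\eta,\theta)=\phi(\theta)X(\eta)$, where $\phi$ is the tent function of integral one on that phase. The phase thus applies the time-one flow of $X$.

The \emph{collapse} of a ball $B(a,R)$, where $\delta^4\le R\le2\delta$, is the field
\[
X(\eta)=-16\Lambda\,(1-|\eta-a|/R)_+\,(\eta-a).
\]
Inside the ball, its time-one flow multiplies $|\eta-a|/(R-|\eta-a|)$ by $\delta^{16}$. So it maps $B(a,R-\delta^8)$ into $B(a,\delta^8)$.

The \emph{stations} are the leaf centers and the current sites of the cohorts. Below, $\zeta$ is uniform on $[5/4,3/2]$ and $Z$ is uniform on $B(0,\delta^4/4)$. They are drawn independently for every phase in which they occur.
\begin{enumerate}[label=\arabic*.]
\item \emph{Collect at stations.} Collapse the balls of radius $\zeta\delta^4$ around the stations.
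\item \emph{Move off $\Sigma$.} Take $X=\chi Z$. Here $\chi\colon\R^m\to[0,1]$ is $4\delta^{-4}$-Lipschitz, equals one on
\[
\{\dist(\cdot,\mathcal T)\le3\delta,\ \ \dist(\cdot,\Sigma)\le\delta^4,\ \ \dist(\cdot,\text{stations})\ge\delta^4/2\},
\]
and vanishes at distance $\delta^4/4$ or more from this set.
\item \emph{Sweep toward leaf centers.} In each leaf $B$, take
\[
X=C_4\min\{\Lambda(\dist(\cdot,\Sigma)-\delta^8)_+,\ \lambda_B\}\,n,
\]
where $\lambda_B=\ell(B)$ if $B$ is fast, and $\lambda_B=\ell(B)/M$ if it is slow.
\item \emph{Collect at leaf centers.} Collapse the balls of radius $\zeta\delta/4$ around the leaf centers.
\item \emph{Hop.} For each hop $a\to a'$ into a junction, collapse $B(a',\zeta\delta)$. For each other hop, use the \emph{push} $X=\chi_a\,(a'-a)$. Here $\chi_a$ is a $C/\delta$-Lipschitz cutoff that equals one within $c_1\delta/16$ of the segment $[a,a']$ and vanishes beyond distance $c_1\delta/8$.
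\end{enumerate}
Identical operations are performed only once. Distinct operations in phase 5 have disjoint supports. For different departure times this follows from \eqref{eq:sep}. For equal departure times, the hops lie either on edges at least $\varepsilon/4$ apart, or on the two opposite edges entering a junction. In the latter case both hops enter the junction, or they are at least $2\delta$ apart. For the same reasons, phase 5 does not act near a station that is not hopping.

Each $X$ is bounded by $C/M$ and is $C\Lambda$-Lipschitz. For the sweep, this uses $\dist(\eta,\Sigma)\le|\eta-p_B|$. Each $X$ vanishes on $\partial[0,1]^m$. This proves Proposition~\ref{p:clock}(i) for every outcome of the random choices.

It remains to fix $C_4$. Consider a curve in \eqref{eq:curve} with $d_0\ge\delta^7$. On the part where $l'\ge\delta^7$, the sweep field traverses an arc of length $\Delta l$ in time at most
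\[
\frac1{C_4}\Big(\frac C\Lambda\int\Big(\frac1{d_0+l}+\frac1{l'}\Big)dl+\frac{\Delta l}{\lambda_B}\Big)\le\frac1{C_4}\Big(C+\frac{\Delta l}{\lambda_B}\Big).
\]
For large $C_4$, each complete sweep therefore achieves $l'\le\delta^7$ or advances by a large multiple of $\lambda_B$. Using \eqref{eq:curve}, we fix $C_4$ so that the following holds.
\begin{itemize}
\item[(S)] Suppose that a particle starts at distance at least $\delta^7$ from $\Sigma$ and is moved only by complete sweeps. Then it satisfies \eqref{eq:clear} from the end of the first sweep onward. It is within $\delta^7$ of $p_B$ after one fast sweep, and in any case after $M$ sweeps.
\end{itemize}

\subsection{Error estimates}
Say that a particle is \emph{attached} if, between two phases, it is within $\delta^8$ of a station. By construction, an attached particle stays attached. At a leaf center it waits for the next cohort to leave, and from then on it follows that cohort.

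\begin{proof}[Proof of Proposition~\ref{p:clock}\textup{(ii)}]
We prove \eqref{eq:cost} on average over the random choices in $G$; it then holds for some outcome. All statements about a particle are understood up to the final time $2$.

\emph{Step 1: exceptional particles.}
Call a particle \emph{exceptional} if it is born within $\delta^3$ of $\Sigma$. This has probability at most $C\delta^3/\varepsilon$. Call it exceptional also if, at the start of some phase after its birth, it lies in the shell $B(a,R)\setminus B(a,R-\delta^8)$ of a ball about to be collapsed. The radius is independent of the particle's position at that time. So this has probability at most $C\delta^4$ in each of the $10/\delta$ phases. One more event, of probability at most $C\delta^3$, will be added in Step 2.

For exceptional particles take $E_1=2$ and $E_2=0$. Since $|G|\le C/\varepsilon$, they contribute at most $C\delta^2\le C\varepsilon^2$ to \eqref{eq:cost}. We now consider only the other particles.

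\emph{Step 2: the step of birth.}
Let the particle be born in the leaf $B$. Let $x$ be its position at the end of phase 3 of the step of birth, with $x=\eta_0$ if it is born later. Phases 1 and 2 have not moved it, so \eqref{eq:curve} gives
\begin{equation}\label{eq:birth}
\dist(x,\Sigma)\ge c_1\min\{\delta^3+|x-\eta_0|,\ |x-p_B|\}.
\end{equation}
Let $x'$ be its position after phase 1 of the next step. The intervening operations act within $2\delta$ of $\mathcal T$, and they move points by at most $C\delta$. If $x$ is within $2\delta$ of $\mathcal T$, then by \eqref{eq:birth} it is within $2\delta/c_1$ of $p_B$ or of $\eta_0$. So the particle has visited only leaves within distance $C\delta$ of $\eta_0$. Since it is not exceptional, it is now either attached or at least $\delta^4$ from every station.

Suppose first that it is attached. If $|x-p_B|\le2\delta/c_1$, its station is $p_B$ or the site of a cohort of age at most $C\delta$. Otherwise $|x-\eta_0|\le C\delta$ and $\dist(x,\Sigma)\ge c_1\delta^3$, and phase 4 did not move it. A push preserves the distance to the line of the hop, and near the hop this line lies in $\Sigma$. So a push cannot bring $x$ within $2\delta^4$ of a lattice point. The particle must then have been moved by the collapse at a junction $p_A$. Thus $|\eta_0-p_A|\le C\delta$, and its cohort has age at most $C\ell(A)$. In this last case put $\ell_0=\ell(A)$. In all other cases put $\ell_0=0$.

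Suppose next that it is not attached. We claim that after phase 2 it is at least $\delta^7$ from $\Sigma$, except on an event of probability at most $C\delta^3$. If $\dist(x',\mathcal T)>2\delta$, then $x'=x$ and the claim follows from \eqref{eq:birth}. If $\dist(x',\Sigma)>\delta^4/2$, it follows from $|Z|\le\delta^4/4$. In the remaining case phase 2 translates the particle by $Z$. Near $x'$, the set $\Sigma$ lies in at most $m$ hyperplanes. So the probability of failure is at most $C\delta^7/\delta^4$. We declare this event exceptional too.

\emph{Step 3: later motion.}
The unattached particle now undergoes a complete sweep in some leaf $B'$, after which it satisfies \eqref{eq:clear} there. Either phase 4 attaches it to $p_{B'}$, or it is at least $\delta/4$ from $p_{B'}$. In the second case it is at least $c_1\delta/4$ from $\Sigma$, because $C_3\ell(B')/M\ge3\delta$. So pushes and phases 1 and 2 do not move it. It is also outside the balls collapsed at junctions. Indeed, a point of $B'$ in such a ball is within $2\delta$ of $\Sigma$ and at least $\ell(B')/4-2\delta$ from $p_{B'}$, contrary to \eqref{eq:clear}.

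By induction, only sweeps move the particle until it attaches to $p_{B'}$. By (S), this happens by time $\theta_0+2\varepsilon$, and no later than the first complete step in which $B'$ is fast. The particle then leaves with a cohort whose departure time $b$ satisfies $|b-\theta_0|\le C\varepsilon$.

Let $\ell_1$ be the largest size of a leaf within distance $C\delta$ of $\eta_0$, where $C$ is large enough to include all leaves visited up to the end of the step of attachment. Let $\ell_2$ be the largest size of such a leaf that is fast in some step meeting $[\theta_0,\theta_0+2\varepsilon]$, or zero if there is none.

\emph{Step 4: bounds for one particle.}
Put $E_2(\theta)=s(\eta(\theta),\theta)$ during the step of birth, the next step, and the step of attachment. Put $E_2=0$ otherwise. By Lemma~\ref{l:s}(a) and (b),
\begin{equation}\label{eq:E2}
\int E_2\,d\theta\le C\delta(\ell_1+M\ell_2).
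\end{equation}
In all other steps before attachment, the leaf is slow and \eqref{eq:clear} holds, so $s\le C\delta$. While the particle waits at a leaf center, $s\le C\varepsilon$. While it follows a cohort, it is within $C\delta$ of the cohort's sites at both ends of the step, so $|s-(\theta-b)|\le CM\delta=C\varepsilon$. Hence \eqref{eq:error} holds with
\begin{equation}\label{eq:E1}
E_1=C(\varepsilon+\ell_0).
\end{equation}

Slow sweeps move the particle a total distance at most $C\ell_1$, at speed at most $C\ell_1/(M\delta)=C\ell_1/\varepsilon$. Fast sweeps move it at most $C\ell_2$, at speed at most $C\ell_2/\delta$. In all other phases its speed is at most $C\Lambda$. It is even at most $C$, except during at most two collapses at leaf centers and at most $C\Lambda$ collapses at junctions. Since $\Lambda^3\delta\le C$,
\begin{equation}\label{eq:energy}
\int|\eta'|^2\,d\theta\le C\Big(1+\frac{\ell_1^2}\varepsilon+\frac{\ell_2^2}\delta\Big).
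\end{equation}

\emph{Step 5: averaging.}
There are at most $C\Lambda$ sizes $\ell$, all at least $\delta$, and at most $\ell^{-m}$ junctions for each. Since $m\ge2$,
\[
\E\ell_0^2\le C\sum_\ell\ell^{2-m}\delta^m\le C\Lambda\delta^2\le C\varepsilon^2 .
\]
Enlarging a leaf by $C\delta$ at most doubles its volume. Apply Lemma~\ref{l:tree}(c) and Lemma~\ref{l:s}(c), and sum the geometric series over sizes $\ell\le1/M$. For $p=1,2$ this gives
\[
\E\ell_1^p\le\varepsilon^p+CM^{1-m-p},\qquad\E\ell_2^p\le\varepsilon^p+CM^{-m-p}.
\]
Recall that $\varepsilon=M^{-m-1}$ and $\delta=M^{-m-2}$. Thus $\E\ell_1^2\le C\varepsilon$, $\E\ell_2^2\le C\delta$, and
\[
\delta\,\E(\ell_1+M\ell_2)\le C\delta M^{-m}=C\varepsilon^2 .
\]
Inserting these bounds in \eqref{eq:E2}, \eqref{eq:E1} and \eqref{eq:energy} proves \eqref{eq:cost}.
\end{proof}

\section{Discussion}\label{s:disc}
With a unit time horizon, the DDR loss can be reduced from the PCA residual toward the fraction $\mu/(1+\mu)$ of it, and no further. For data with a density bounded below on a ball, we found the exponent with which $L$-Lipschitz fields approach this limit in three settings: the plane, $k=d-1$, and data that avoid a principal subspace.

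A lower loss does not mean a more nonlinear embedding. By \eqref{eq:rigid}, a model whose loss is near the floor has an embedding near a linear projection, and Theorem~\ref{t:upper} shows that autonomy does not keep the loss away from the floor. For fixed $\mu$, a nonlinear unfolding that stays away from PCA must therefore come from a restriction on the vector field or from incomplete minimization. Corollary~\ref{c:poly} uses all mixed monomials. It does not cover the coordinatewise cubic dictionaries used in the experiments of \cite{YO}, and we make no claim about what gradient-based training finds.

Two questions remain open for $d\ge3$. We do not know whether the logarithm in Theorem~\ref{t:upper} can be removed. We also have not matched the lower bound when $d-k\ge2$ and the support of the data meets every principal subspace. In that case the angular coordinates in \eqref{eq:field} degenerate, and only parts (a) and (b) of Theorem~\ref{t:upper} are available.

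\end{document}
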